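\documentclass[11pt,twoside]{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Convergence of all trajectories of an adaptive learning\\ dynamics in two-route traffic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the payoff-based learning procedure of Cominetti, Melo and Sorin on two parallel routes with affine travel times, with no upper bound on the Logit parameters. We prove that every trajectory of the mean field dynamics converges, and that the stochastic process converges almost surely to a rest point which is not linearly unstable. This holds for two arbitrary drivers, for any number of identical drivers, and for any number of arbitrary drivers if the two travel times have the same slope. It strengthens a theorem of Dumett and Cominetti, which concerns the mean field dynamics of two drivers and almost all initial conditions.
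\end{abstract}

\section{Introduction}

An equilibrium of a congestion game \cite{ros} is a credible description of traffic if drivers can find it with the information they actually have. A commuter typically knows how long her own trips took, and nothing about the routes she did not use or the choices of other drivers.

Several learning rules with Logit choice are known to converge in potential games. They include stochastic fictitious play \cite{hs}, where the moves of the opponents are observed, and payoff-based rules in which each observation is divided by the probability of the action that produced it \cite{cgm,lc}. In these models all actions are re-evaluated at the same average speed, and a perturbed potential serves as a Lyapunov function.

The procedure of Cominetti, Melo and Sorin \cite{cms} makes no such correction. Driver $i$ keeps an estimate $x^{ir}$ of the travel time of each route $r$, draws a route from a Logit distribution $\pi^i$ with parameter $\beta_i$, and revises only the estimate of the route she took. The mean field dynamics are
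\begin{equation}\label{ad}
\dot x^{ir}=F^{ir}(x):=\pi^{ir}(x^i)\,\big(C^{ir}(x^{-i})-x^{ir}\big),
\end{equation}
where $C^{ir}$ is her expected travel time on $r$. Because of the factor $\pi^{ir}$, the perturbed potential need not decrease along trajectories. Global convergence is proved in \cite{cms} when $\Delta\max_i\sum_{j\ne i}\beta_j<2$, where $\Delta$ is the largest delay caused by one additional driver. Bravo \cite{bravo} obtains related results for an adjusted procedure, again for small parameters.

It is natural to ask whether learning still succeeds when the parameters are large and several equilibria coexist. The closest work is that of Dumett and Cominetti \cite{dc}, who treat two drivers on two routes. They classify the rest points, and their Theorem~3 asserts that \eqref{ad} converges from almost every initial condition. For more drivers they report convergence in simulations. Their proof of convergence relies on a monotonicity property that fails away from the rest points (see \S\ref{sec32}), so we do not use it.

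In this paper we consider $N\ge2$ drivers on two routes $a,b$ whose travel times are affine, with slopes $\delta^a,\delta^b\ge0$. We assume that one of the following conditions holds:
\begin{itemize}
\item[(H1)] $N=2$;
\item[(H2)] $\delta^a=\delta^b$, or one of the slopes is zero;
\item[(H3)] the drivers with $\beta_i(\delta^a+\delta^b)>4$, if any, all have the same $\beta_i$.
\end{itemize}
With two drivers all travel times are affine, so (H1) is the whole $2\times2$ setting of \cite{dc}. Condition (H3) covers any number of identical drivers. We prove that \emph{every} trajectory of \eqref{ad} converges, and that the stochastic process itself converges almost surely.

We set up the model in \S\ref{sec2}. In \S\ref{sec3} we show that there are finitely many rest points and extend the stability criterion of \cite{dc} to $N$ drivers. The main result, Theorem~\ref{main}, is proved in \S\ref{sec4}. After a change of variables in \S\ref{sec41}, we examine in \S\ref{sec42} how a driver can switch her preferred route. In \S\ref{sec43} and \S\ref{sec44} we use this information to build a Lyapunov function on each limit set, which acts near an extreme value of the load on that set. Finally, \S\ref{sec45} describes which rest points are reached.

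\section{Adaptive dynamics on two parallel routes}\label{sec2}

When $u$ drivers use route $r\in\{a,b\}$, its travel time is $C^r_u=C^r_1+(u-1)\delta^r$. We assume $\delta:=\delta^a+\delta^b>0$, the uncongested case being covered by \cite{cms}. On day $n$ the drivers choose their routes independently, with probabilities $\pi^{ir}(x_n^i)$ given by
\[
\pi^{ir}(x^i)=\frac{\exp(-\beta_ix^{ir})}{\exp(-\beta_ix^{ia})+\exp(-\beta_ix^{ib})},\qquad \beta_i>0.
\]
Let $Y_n^{ir}$ be the indicator that $i$ takes $r$, and let $u^r_n=\sum_iY^{ir}_n$. Starting from a given $x_0\in\mathbb R^{2N}$, the estimates evolve by
\begin{equation}\label{disc}
x^{ir}_{n+1}=x^{ir}_n+\alpha_nY^{ir}_n\big(C^r_{u^r_n}-x^{ir}_n\big),
\end{equation}
where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Writing $p_i=\pi^{ia}$ and $s_i=\sum_{j\ne i}p_j$, the mean field dynamics are \eqref{ad} with
\[
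C^{ia}=C^a_1+\delta^as_i,\qquad C^{ib}=C^b_N-\delta^bs_i .
\]
The field $F$ is analytic with linear growth, so it generates a flow $\Phi_t$. Since travel times are bounded, so are the forward orbits and the iterates $x_n$.

We shall use the notation
\[
\theta^r=\frac{\delta^r}{\delta},\qquad k_i=\beta_i\delta,\qquad s^*=\frac{C^b_N-C^a_1}{\delta},
\]
\[
z(y)=y(1-y),\qquad m_i(y)=s^*-\frac1{k_i}\ln\frac{y}{1-y}.
\]
Thus $m_i'=-1/(k_iz)$, and at every state $m_i(p_i)=s^*+(x^{ia}-x^{ib})/\delta$.

A nonempty compact invariant set $\Lambda$ is \emph{internally chain transitive} (ICT) if, for all $T,\eta>0$, any point of $\Lambda$ can be joined to any other by finitely many orbit segments in $\Lambda$ of duration at least $T$, with jumps smaller than $\eta$. We need two known results.
\begin{itemize}
\item[(A)] \cite[\S4 and \S5]{ben} ICT sets are connected. The $\omega$-limit set of a bounded forward orbit is ICT. Almost surely, so is the set of accumulation points of \eqref{disc}.
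\item[(B)] (\cite{bd}, in the corrected form \cite[Theorem 2.2.4]{rt}.) Write \eqref{disc} as $x_{n+1}-x_n=\alpha_n(F(x_n)+\zeta_{n+1})$, where the $\zeta_n$ are bounded martingale differences. Let $\bar x$ be a rest point at which $DF$ has an eigenvalue with positive real part, and let $P^+$ be the spectral projection associated with all such eigenvalues. If $\liminf_n\mathbb E[\|P^+\zeta_{n+1}\|^2\,|\,\mathcal F_n]>0$ on the event $\{x_n\to\bar x\}$, then this event has probability zero.
\end{itemize}

We also use the following variant of \cite[Proposition 6.4]{ben}.

\begin{lemma}\label{ict}
Let $\Lambda$ be ICT and let $L:\Lambda\to\mathbb R$ be continuous and non-increasing along orbits. If there are only finitely many numbers $v$ such that $L\equiv v$ on some full orbit, then $L$ is constant.
\end{lemma}
\begin{proof}
Otherwise pick $v\in(\min L,\max L)$ different from these numbers. If $L(x)\le v$ then $L(\Phi_tx)<v$ for some $t\geq 0$, since otherwise $L\equiv v$ on the $\omega$-limit set of $x$. By compactness and monotonicity there are $T$ and $v'<v$ such that $L(\Phi_tx)\le v'$ whenever $L(x)\le v$ and $t\ge T$. Hence no chain with small jumps leads from a minimizer of $L$ to a maximizer.
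\end{proof}

\section{Rest points and local stability}\label{sec3}

Through the map $x\mapsto p$, the rest points of \eqref{ad} correspond bijectively to the solutions $p\in(0,1)^N$ of
\begin{equation}\label{rest}
s_i=m_i(p_i),\qquad i=1,\dots,N.
\end{equation}
These are the critical points of the perturbed potential of \cite{cms}, which in our normalization reads
\[
\Psi(p)=\sum_{i<j}p_ip_j-\sum_i\int_{1/2}^{p_i}m_i(y)\,dy .
\]
Its Hessian is $H=U^{-1}+B$, where $U=\diag(\nu_i)$ with $\nu_i=k_iz(p_i)$, and $B$ is the invertible matrix $\mathbf 1\mathbf 1^T-I$. With $g_i(y)=y+m_i(y)$ and $S=\sum_jp_j$, we can also write \eqref{rest} as $g_i(p_i)=S$ for all $i$.

\subsection{Finiteness}

\begin{lemma}\label{finite}
There are finitely many rest points. Moreover, given the $k_i$, for all but countably many values of $s^*$ the matrix $H$ is nonsingular at every rest point.
\end{lemma}
\begin{proof}
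The solutions of \eqref{rest} lie in a compact subset of $(0,1)^N$. The derivative $g_i'=1-1/(k_iz)$ has at most two zeros counted with multiplicity, so each value of $S$ corresponds to finitely many solutions.

Suppose that there are infinitely many solutions. Then some sequence of them converges to a solution $p^0$, with sum $S^0$, in such a way that $S-S^0$ and each $p_i-p_i^0$ keep a fixed nonzero sign. The zero of $g_i-S^0$ at $p^0_i$ has order $1$, $2$ or $3$. Hence the solution of $g_i(p_i)=S^0\pm t^6$ near $p_i^0$ and on the relevant side is a convergent power series $p_i(t)$. The series $\sum_ip_i(t)-(S^0\pm t^6)$ has zeros accumulating at $0$. It therefore vanishes, and $p(t)$ solves \eqref{rest} identically.

The series $y_i(t)=k_i(s_i(0)-s_i(t))$ have no constant term and are not all zero. Relabel so that $y_1,\dots,y_l$ is a basis of their span over $\mathbb Q$. Since $B$ is invertible, each $p_i(t)$ belongs to the field $\mathbb C(y_1,\dots,y_l)$. So does $e^{y_i}$, which by \eqref{rest} is a constant multiple of $p_i/(1-p_i)$. This contradicts the theorem of Ax \cite{ax}: if $y_1,\dots,y_l\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.

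For the second claim set $\tau=S-s^*$ and $f_i=g_i-s^*$, which does not depend on $s^*$. Then \eqref{rest} reads $f_i(p_i)=\tau$ and $s^*=\sum_ip_i-\tau$. The finitely many $\tau$ that are critical values of some $f_i$ give finitely many $s^*$. On the complementary intervals, the solutions of $f_i(p_i)=\tau$ form finitely many analytic branches $p(\tau)$. There $H=\mathbf1\mathbf1^T-\diag(f_i')$ is singular if and only if $\sum_ip_i'(\tau)=1$. In that case $s^*$ is one of the countably many critical values of the analytic function $\sum_ip_i(\tau)-\tau$.
\end{proof}

\subsection{The Jacobian at a rest point}\label{sec32}

Let $D=\diag(\pi^{ir})$ and $\Theta=\diag(\theta^r)$, both of order $2N$, and define $E$ by $(E^Tv)_i=v^{ia}-v^{ib}$. At a rest point $C^{ir}=x^{ir}$, so that differentiating \eqref{ad} gives the Jacobian
\begin{equation}\label{jac}
J=-D\,(I+\Theta EBUE^T).
\end{equation}

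\begin{theorem}\label{stab}
At a rest point all the eigenvalues of $J$ are real. The number of positive (respectively zero) eigenvalues of $J$ equals the number of negative (respectively zero) eigenvalues of $H$. In particular, the rest point is linearly stable if and only if $H$ is positive definite.
\end{theorem}
\begin{proof}
Suppose $\theta^a\theta^b>0$. Then $J=-\diag(\pi^{ir}\theta^r/\nu_i)\,Q$, where $Q$ is the symmetric matrix $\diag(\nu_i/\theta^r)+EUBUE^T$. Hence $J$ is similar to a symmetric matrix congruent to $-Q$. With $w=E^Tv$ we have
\[
v^TQv=w^TUHUw+\frac1{\theta^a\theta^b}\sum_i\nu_i(\theta^bv^{ia}+\theta^av^{ib})^2,
\]
and the result follows from Sylvester's law of inertia. If, say, $\theta^b=0$, then $J$ is block triangular with diagonal blocks $-\diag(p_i/\nu_i)\,UHU$ and $-\diag(1-p_i)$, and the same argument applies.
\end{proof}

For $N=2$ the stability condition is $\nu_1\nu_2<1$, which is \cite[Theorem 1]{dc}.

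\noindent{\sc Remark.} In \cite[Proposition 2]{dc} the signs of the entries of \eqref{jac} are used to conclude that the flow is monotone when $N=2$. However, \eqref{jac} is a formula for rest points. At a general state
\[
\partial F^{ia}/\partial x^{ib}=\beta_i\pi^{ia}\pi^{ib}(C^{ia}-x^{ia}),
\]
and this off-diagonal entry takes both signs. Consequently the flow preserves no orthant order. The statement of \cite[Theorem 3]{dc} is nevertheless correct, as it follows from Theorem~\ref{main} below.

\section{Global convergence}\label{sec4}

In \S\ref{sec41}--\S\ref{sec43} we assume $\delta^a,\delta^b>0$ and we fix a nonempty compact invariant set $\Lambda$. Overlines and underlines denote maxima and minima over $\Lambda$. Since $\Lambda$ consists of full orbits, the time derivative of a smooth function vanishes wherever that function attains its maximum or minimum over $\Lambda$.

\subsection{A change of variables}\label{sec41}

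We consider one driver and drop the index $i$. The variables
\[
q^a=(x^a-C^a_1)/\delta^a,\qquad q^b=(C^b_N-x^b)/\delta^b
\]
are the two estimates of $s$ that she would infer from the two routes. They satisfy
\begin{equation}\label{q}
\dot q^a=p\,(s-q^a),\qquad \dot q^b=(1-p)(s-q^b),\qquad \theta^aq^a+\theta^bq^b=m(p).
\end{equation}
Let $d=q^a-q^b$, so that $q^a=m(p)+\theta^bd$ and $q^b=m(p)-\theta^ad$. For $y\in(0,1)$ define
\[
A(y)=\theta^ay+\theta^b(1-y),\qquad \gamma(y)=\frac{\theta^a\theta^b(2y-1)}{A(y)},\qquad h(y)=\int_{1/2}^y\frac{2t-1}{k\,z(t)A(t)}\,dt .
\]
The function $h$ decreases from $+\infty$ to $0$ on $(0,\half]$ and increases to $+\infty$ on $[\half,1)$. For $\xi\ge0$ we denote by $p_-(\xi)\le\half\le p_+(\xi)$ the solutions of $h(y)=\xi$.

We also assign to the driver a weight $\eps>0$, to be chosen later, and we put
\[
\sigma=s+\eps p,\qquad g(y)=\eps y+m(y),\qquad \Gamma(\xi,y)=g(y)+\gamma(y)\big(\xi-h(y)\big).
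\]
For $\eps=1$, the signal $\sigma$ is the expected load of route $a$, and $g$ is the function of \S\ref{sec3}. Note that $\Gamma$ is increasing in $\xi$ when $y>\half$, and that $\Gamma(\xi,y)=g(y)$ at $y=\half$ and at $y=p_\pm(\xi)$.

\begin{lemma}\label{normal}
The variables $p$ and $\xi:=d+h(p)$ satisfy
\begin{equation}\label{nf}
\dot p=k\,z(p)A(p)\,\big(\Gamma(\xi,p)-\sigma\big),\qquad
\dot\xi=\frac{z(p)}{A(p)}\big(h(p)-\xi\big)=-\frac{z(p)}{A(p)}\,d .
\end{equation}
Each orbit in $\Lambda$ either has $\xi>0$ at all times, or has $\xi\equiv0$ and $p\equiv\half$. Moreover, on $\Lambda$,
\begin{equation}\label{bounds}
q^a,q^b\le\overline\sigma-\eps\underline p,\qquad g(\underline p)\le\overline\sigma .
\end{equation}
\end{lemma}
\begin{proof}
Let $G=[\theta^ap\,q^a+\theta^b(1-p)q^b]/A=m(p)+\gamma(p)d$. Differentiating the last identity in \eqref{q} gives $\dot p=kzA\,(G-s)$, which is the first equation. Since $G-q^a=-\theta^b(1-p)d/A$ and $G-q^b=\theta^ap\,d/A$, we get
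\[
\dot d=(2p-1)(s-G)-\frac zA\,d=-h'(p)\,\dot p-\frac zA\,d,
\]
which is the second one.

At a minimum of $\xi$ over $\Lambda$ we have $\xi=h(p)\ge0$. If $\xi$ vanishes at some time, then $\dot\xi\ge-(z/A)\xi$ shows that it vanishes at all earlier times. By analyticity $\xi\equiv0$, and then $h(p)\equiv0$.

At a maximum of $q^r$ we have $q^r=s=\sigma-\eps p$, which gives the first bound in \eqref{bounds}. The second follows because $m(p)$ is an average of $q^a$ and $q^b$.
\end{proof}

\subsection{Switching between routes}\label{sec42}

The driver changes her preferred route when $p$ crosses $\half$. Let $\hat\xi$ be the maximum of $\xi$ over $\Lambda\cap\{p=\half\}$, with $\hat\xi=0$ if this set is empty. We call the driver \emph{upper regular} if $\hat\xi=0$ or
\begin{equation}\label{upper}
\Gamma(\hat\xi,y)<\overline\sigma\qquad\mbox{for all }y\in[\half,p_+(\hat\xi)].
\end{equation}
We call her \emph{lower regular} if $\hat\xi=0$ or $\Gamma(\hat\xi,y)>\underline\sigma$ for all $y\in[p_-(\hat\xi),\half]$.

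Exchanging the names of the routes replaces $p$, $\sigma$, $\Gamma$ by $1-p$, $N-1+\eps-\sigma$, $N-1+\eps-\Gamma$, and leaves $\xi$ unchanged. It therefore exchanges the two notions.

\begin{lemma}\label{regular}
Every driver is upper regular or lower regular. If $\eps k\le4$ she is both.
\end{lemma}
\begin{proof}
We may assume $\hat\xi>0$, and we write $p_\pm=p_\pm(\hat\xi)$. Take an orbit in $\Lambda$ with $p(0)=\half$ and $\xi(0)=\hat\xi$, and let $(t_1,0]$ be the largest interval on which $p_-<p<p_+$. On this interval $X=\xi-\hat\xi$ satisfies $\dot X<-(z/A)X$, so that $X>0$ for $t<0$ and $X$ grows at least exponentially in backward time. As $\Lambda$ is compact, $t_1$ is finite. Thus $p(t_1)\in\{p_-,p_+\}$, and $\xi>\hat\xi$ on $[t_1,0)$.

Suppose that $p(t_1)=p_+$. Given $y\in(\half,p_+]$, let $t$ be the last time in $[t_1,0)$ with $p(t)=y$. Then $\dot p(t)\le0$, and \eqref{nf} yields
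\[
\Gamma(\hat\xi,y)<\Gamma(\xi(t),y)\le\sigma(t)\le\overline\sigma .
\]
By continuity $g(\half)\le\overline\sigma$. If equality held, we would have
\[
\dot p\ge kzA\,\big(\Gamma(\xi,p)-\Gamma(\xi,\half)\big)\ge-K\,|p-\half|
\]
on $\Lambda$ for some constant $K$, and $p$ could not go from $p_+$ to $\half$ in finite time. Hence \eqref{upper} holds. Symmetrically, if $p(t_1)=p_-$ the driver is lower regular.

Now let $\eps k\le4$. By symmetry it suffices to prove \eqref{upper} when $p(t_1)=p_-$. Here $g$ is decreasing, so \eqref{bounds} gives $g(p_-)\le\overline\sigma$. It remains to show that $\Gamma(\hat\xi,y)<g(p_-)$ for $y\in[\half,1)$. Put
\[
\kappa=\theta^a-\theta^b,\qquad w=2y-1,\qquad v_0=1-2p_-,\qquad R=\frac{(1-\kappa^2)\,w}{1+\kappa w}.
\]
Using $\hat\xi=h(p_-)$, then $\eps k\le4$ and the substitution $v=2t-1$, we obtain
\[
k\big[g(p_-)-\Gamma(\hat\xi,y)\big]=\int_{p_-}^y\Big[\frac1{z(t)}-\eps k+\gamma(y)\frac{2t-1}{z(t)A(t)}\Big]dt\ \ge\ 2\int_{-v_0}^{w}f(v)\,dv,
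\]
where
\[
f(v)=\frac{v}{1-v^2}\Big[v+\frac{R}{1+\kappa v}\Big].
\]
If $w=0$ then $R=0$ and the last integral is positive. If $w>0$, its positivity follows from three observations.
\begin{itemize}
\item For $0<v<1$ we have $f(v)>0$.
\item For $0<v<1$ we have $f(v)+f(-v)=\frac{2v^2}{1-v^2}\big[1-\frac{\kappa R}{1-\kappa^2v^2}\big]>0$, because $\kappa R<1-\kappa^2$.
\item For $w\le v<1$ we have $f(-v)\ge0$, that is, $v(1-\kappa v)\ge R$. Indeed, the left side is increasing if $\kappa\le0$ and concave if $\kappa>0$, so it suffices to check $v=w$ and $v=1$. There the inequality reduces to $1-\kappa^2w^2\ge1-\kappa^2$ and to $w\le1$.\qedhere
\end{itemize}
\end{proof}

The next proposition is the only place where (H1)--(H3) are needed.

\begin{proposition}\label{side}
Assume {\rm(H1)}, {\rm(H2)} or {\rm(H3)}. There are weights $\eps_i>0$ and numbers $\lambda_i>0$ such that
\begin{equation}\label{common}
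\lambda_i\sigma_i=S:=\textstyle\sum_j\lambda_j\eps_jp_j\qquad\mbox{for all }i,
\end{equation}
and such that the drivers are all upper regular or all lower regular.
\end{proposition}
\begin{proof}
Under (H1) take $\eps_1=4/k_1$, $\eps_2=1/\eps_1$, $\lambda_1=1$ and $\lambda_2=\eps_1$. Then \eqref{common} holds with $S=\eps_1p_1+p_2$. By Lemma~\ref{regular}, driver $1$ is regular on both sides and driver $2$ on at least one.

In the other two cases take $\eps_i=\lambda_i=1$. Under (H2) we have $A\equiv\half$, so that for every driver $p_-=1-p_+$ and $\Gamma_i(\xi,y)+\Gamma_i(\xi,1-y)=1+2s^*$. If $\overline S+\underline S\ge1+2s^*$, lower regularity therefore implies upper regularity, and all drivers are upper regular. Otherwise the reverse implication holds, and all are lower regular.

Under (H3) the drivers with $k_i\le4$ are regular on both sides. The others have the same functions $h$ and $\Gamma$. Among them choose one with the largest $\hat\xi_i$, and suppose by symmetry that she is upper regular. Condition \eqref{upper} is preserved when $\hat\xi$ decreases, so all of them are upper regular.
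\end{proof}

\subsection{A dissipation inequality}\label{sec43}

We return to a single driver. Given a threshold $c$, let
\[
\varphi(t)=\max(t-c,0)^2,\qquad V_0(p)=-\int_{1/2}^p\varphi(g(y))\,dy .
\]
We look for a storage function in the spirit of counterclockwise systems \cite{angeli}. Our construction is also related to that of Fiedler and Gedeon \cite{fg} for tridiagonal systems. The difficulty here is that the coupling between $p$ and $\xi$ changes sign at $p=\half$, so that the functions built on the two sides need not match. Regularity allows us to make both of them vanish there.

\begin{lemma}\label{storage}
Suppose that the driver is upper regular. For every $c<\overline\sigma$ close enough to $\overline\sigma$ there is a continuous function $V:\Lambda\to\mathbb R$, differentiable along orbits, such that $V=V_0(p)$ wherever $d=0$ and
\begin{equation}\label{diss}
\dot V+\varphi(\sigma)\,\dot p\le0,
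\end{equation}
with equality only at points where $\varphi(\sigma)=\varphi(\Gamma(\xi,p))$.
\end{lemma}
\begin{proof}
Write $\Gamma$ for $\Gamma(\xi,p)$, and let $\mathcal D=(\varphi(\sigma)-\varphi(\Gamma))(\sigma-\Gamma)$. Then $\mathcal D\ge0$, with equality only if $\varphi(\sigma)=\varphi(\Gamma)$. By \eqref{nf},
\begin{equation}\label{basic}
\big(\varphi(\sigma)-\varphi(\Gamma)\big)\,\dot p=-kzA\,\mathcal D .
\end{equation}

\emph{Step 1: a function on each side of $p=\half$.} For $\xi\ge0$ and $\pm(p-\half)\ge0$ define
\[
V_\pm(\xi,p)=V_0(p_\pm(\xi))-\int_{p_\pm(\xi)}^p\varphi(\Gamma(\xi,y))\,dy .
\]
These functions are continuous, and they are $C^1$ for $\xi>0$. Since $\Gamma(\xi,p_\pm)=g(p_\pm)$, the boundary terms cancel on differentiation, leaving
\[
\partial_pV_\pm=-\varphi(\Gamma),\qquad \partial_\xi V_\pm=-\int_{p_\pm(\xi)}^p\varphi'(\Gamma(\xi,y))\,\gamma(y)\,dy .
\]
Now $\gamma(y)$ has the sign of $y-\half$, and $d>0$ exactly when $p_-(\xi)<p<p_+(\xi)$. Hence $d\,\partial_\xi V_\pm\ge0$, and \eqref{nf} and \eqref{basic} give
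\begin{equation}\label{d1}
\dot V_\pm+\varphi(\sigma)\dot p\le-kzA\,\mathcal D
\end{equation}
at all points of $\Lambda$ with $\pm(p-\half)>0$.

If $\hat\xi=0$ we take $V=V_\pm$ on the two sides. By Lemma~\ref{normal}, an orbit that meets $\{p=\half\}$ has $\xi\equiv0$ and $p\equiv\half$. On it $V_+=V_-=0$ and $\sigma=\Gamma$, so the lemma holds in this case. From now on let $\hat\xi>0$, and using \eqref{upper} let
\begin{equation}\label{c}
\max\{\Gamma(\hat\xi,y):\half\le y\le p_+(\hat\xi)\}<c<\overline\sigma .
\end{equation}

\emph{Step 2: a replacement for $V_-$ where $d>0$.} On $(0,\half]$ the function $g$ is strictly convex, with $g(0^+)=+\infty$ and $g(\half)<c$. Hence there are unique points $p^*<p_c$ in $(0,\half)$ with $g(p^*)=\overline\sigma$ and $g(p_c)=c$. Moreover $g'(p^*)<0$, $g\le c$ on $[p_c,\half]$, and $p_c\to p^*$ as $c\to\overline\sigma$.

By \eqref{bounds} we have $\underline p\ge p^*$, and $q^a\le\overline\sigma-\eps p^*=m(p^*)$ on $\Lambda$. The last inequality is strict where $p=\half$. Indeed, at a point of equality $q^a$ would be maximal, so that $q^a=s\le\overline\sigma-\eps/2<m(p^*)$. Let $\rho=m^{-1}$, which is decreasing. By compactness, for $c$ close to $\overline\sigma$ we have
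\begin{equation}\label{rho}
\rho(q^a)\ge p^*\ \mbox{ on }\Lambda,\qquad \rho(q^a)>p_c\ \mbox{ on }\Lambda\cap\{p=\half\}.
\end{equation}

Put $\mu=-\gamma/\theta^b$, which is nonnegative on $(0,\half]$, and define
\[
\tilde\Gamma(q,y)=g(y)-\mu(y)\big(q-m(y)\big),\qquad
W(q,p)=V_0(\rho(q))-\int_{\rho(q)}^p\varphi(\tilde\Gamma(q,y))\,dy .
\]
Then $\tilde\Gamma(q^a,p)=\Gamma$, and as in Step 1,
\[
\partial_pW=-\varphi(\tilde\Gamma(q,p)),\qquad \partial_qW=\int_{\rho(q)}^p\varphi'(\tilde\Gamma(q,y))\,\mu(y)\,dy .
\]
At $(q,y)=(m(p^*),p^*)$ we have $-kz\,\partial_y\tilde\Gamma=\mu-kzg'>\mu$. Thus, for $c$ close to $\overline\sigma$,
\begin{equation}\label{mu}
\mu(y)\le-kz(y)\,\partial_y\tilde\Gamma(q,y)\qquad\mbox{whenever }p^*\le\rho(q)\le y\le p_c .
\end{equation}

Consider a point of $\Lambda$ with $p<\half$ and $d\ge0$, and write $q=q^a$ and $\rho=\rho(q)\le p$. For $y\in[\rho,p]$ we have $\tilde\Gamma(q,y)\le g(y)$, so $\varphi'(\tilde\Gamma(q,y))$ vanishes unless $y<p_c$. From \eqref{rho}, \eqref{mu} and $z(y)\le z(p)$ we deduce
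\[
0\le\partial_qW\le kz(p)\,\big[\varphi(g(\rho))-\varphi(\Gamma)\big].
\]
On the other hand $\dot q=p\,(\sigma-\eps p-q)$, where $\eps p+q\ge g(\rho)$ and $\eps p+q\ge g(p)\ge\Gamma$. If $\dot q>0$, it follows that $\sigma>g(\rho)$ and $\dot q\le p\,(\sigma-\Gamma)$. So, whatever the sign of $\dot q$, we have $\dot q\,\partial_qW\le kzp\,\mathcal D$. Together with \eqref{basic} this gives
\begin{equation}\label{d2}
\dot W+\varphi(\sigma)\dot p\le-kz\,(A-p)\,\mathcal D=-kz\,\theta^b(1-2p)\,\mathcal D .
\end{equation}

\emph{Step 3: gluing.} Define on $\Lambda$
\[
V=\begin{cases}V_+(\xi,p)&\mbox{if }p\ge\half,\\ V_-(\xi,p)&\mbox{if }p<\half\mbox{ and }d\le0,\\ W(q^a,p)&\mbox{if }p<\half\mbox{ and }d>0.\end{cases}
\]
Where $p<\half$ and $d=0$, the functions $V_-$ and $W$ have the same value $V_0(p)$ and the same differential $-\varphi(g(p))\,dp$. In view of \eqref{d1} and \eqref{d2}, $V$ has the required properties away from $p=\half$.

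We claim that $V$ vanishes in a neighborhood, relative to $\Lambda$, of any point with $p=\half$. Let $\xi_0\le\hat\xi$ be the value of $\xi$ at that point. We check the three formulas in turn.
\begin{itemize}
\item On $[\half,p_+(\xi_0)]$ we have $g\le\Gamma(\xi_0,\cdot)\le\Gamma(\hat\xi,\cdot)<c$ by \eqref{c}. By continuity $V_+=0$ nearby.
\item The function $V_-$ is used only where $p\le p_-(\xi)\le\half$. For $p$ close to $\half$, both $g$ and $\Gamma(\xi,\cdot)$ are close to $g(\half)<c$ on $[p,\half]$, so that $V_-=0$.
\item Where $W$ is used nearby, \eqref{rho} gives $p_c<\rho(q^a)\le p$. Then $\tilde\Gamma(q^a,\cdot)\le g\le c$ on $[\rho(q^a),\half]$, so that $W=0$.
\end{itemize}
This proves the claim. At a point with $p=\half$ we thus have $\dot V=0$ and $\varphi(\Gamma)=0$, and the conclusion follows from \eqref{basic}.
\end{proof}

\subsection{Convergence of the dynamics}\label{sec44}

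\begin{theorem}\label{main}
Consider a traffic game with two routes and affine travel times which satisfies {\rm(H1)}, {\rm(H2)} or {\rm(H3)}. Then every ICT set of \eqref{ad} is a single rest point. Consequently, for every initial condition $x_0\in\mathbb R^{2N}$:
\begin{itemize}
\item[(a)] the trajectory $\Phi_t(x_0)$ converges to a rest point;
\item[(b)] the stochastic process \eqref{disc} converges almost surely to a rest point.
\end{itemize}
\end{theorem}
\begin{proof}
By (A) it suffices to prove the first assertion. Let $\Lambda$ be an ICT set.

Suppose first that one slope is zero, say $\delta^b=0$. Looking at the extrema of $x^{ib}$, we see that $x^{ib}=C^b_1$ on $\Lambda$. Hence $\dot p_i=-k_ip_iz(p_i)\,\partial_i\Psi$ on $\Lambda$, and $\Psi$ decreases strictly except at rest points. By Lemmas~\ref{ict} and~\ref{finite}, $\Lambda$ is a finite set of rest points. Being connected, it is a single point.

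Now let $\delta^a,\delta^b>0$, and take $\eps_i$, $\lambda_i$ and $S$ from Proposition~\ref{side}. After exchanging the routes if necessary, all drivers are upper regular. Choose $c<\overline S$ so close to $\overline S$ that Lemma~\ref{storage} applies to each driver with threshold $c_i=c/\lambda_i$, and let $\varphi_i$ and $V_i$ be the corresponding functions. Define
\[
L=\tfrac13\max(S-c,0)^3+\sum_i\lambda_i^3\eps_iV_i .
\]
From \eqref{common} and \eqref{diss} we get
\[
\dot L=\sum_i\lambda_i^3\eps_i\big(\varphi_i(\sigma_i)\dot p_i+\dot V_i\big)\le0 .
\]
Consider a full orbit in $\Lambda$ on which $L$ is constant. Each term of the last sum vanishes, so $\varphi_i(\sigma_i)=\varphi_i(\Gamma_i)$ for all $i$ and at all times. There are two possibilities.

(i) \emph{$S>c$ at some time.} Whenever $S>c$ we have $\Gamma_i=\sigma_i$, hence $\dot p_i=0$, for all $i$. It follows that $S$ and $p$ are constant on the whole orbit. The only solutions of \eqref{q} that are bounded on $\mathbb R$ are then constant, so the orbit is a rest point.

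(ii) \emph{$S\le c$ at all times.} Then $V_i$ is constant and $\Gamma_i\le c_i$ on the orbit, and hence on its closure. At a maximum of $\xi_i$ over this closure we have $d_i=0$, so that $g_i(p_i)=\Gamma_i\le c_i$ and $V_i=V_{0,i}(p_i)$. Since $g_i'$ has at most two zeros, the set $\{g_i\le c_i\}$ has finitely many components, and $V_{0,i}$ is constant on each of them. Hence $L$ takes only finitely many values on orbits of this type.

By Lemma~\ref{finite} the same is true for orbits of type (i). Lemma~\ref{ict} now shows that $L$ is constant on $\Lambda$. By (i), the nonempty relatively open set $\Lambda\cap\{S>c\}$ consists of rest points, and so it is finite. Thus $\Lambda$ has an isolated point which is a rest point. Since $\Lambda$ is connected, it reduces to that point.
\end{proof}

\subsection{Which rest points are reached}\label{sec45}

\begin{theorem}\label{select}
Under the assumptions of Theorem~\ref{main}, the Hessian $H$ is positive semidefinite
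\begin{itemize}
\item[(a)] at the limit of $\Phi_t(x_0)$, for almost every $x_0$;
\item[(b)] almost surely at the limit of \eqref{disc}, for every $x_0$.
\end{itemize}
For all but countably many values of $s^*$, these limits are linearly stable and correspond to strict local minimizers of $\Psi$.
\end{theorem}
\begin{proof}
Let $\bar x$ be one of the finitely many rest points at which $H$ has a negative eigenvalue. By Theorem~\ref{stab}, $J$ has an eigenvalue $\lambda>0$. An orbit converging to $\bar x$ eventually lies in a local center-stable manifold of $\bar x$ \cite[Theorem III.7]{shub}, which has positive codimension. The preimages of this manifold under the diffeomorphisms $\Phi_n$, $n\in\mathbb N$, are null sets. This proves (a).

For (b), let $\eta\ne0$ satisfy $\eta^TJ=\lambda\eta^T$. With $X_j=Y^{ja}-p_j$, the noise at the state $\bar x$ is
\[
\zeta^{ia}=\delta^aY^{ia}\sum_{j\ne i}X_j,\qquad \zeta^{ib}=-\delta^bY^{ib}\sum_{j\ne i}X_j .
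\]
By independence, $\mathbb E[X_j\,\eta^T\zeta]=\delta\,z(p_j)(Bw)_j$, where $w=E^T\Theta D\eta$. If $\eta^T\zeta$ vanished almost surely, we would get $w=0$. Then \eqref{jac} would give $\lambda\eta=-D\eta$, which is impossible. So $\eta^T\zeta$ has positive variance at $\bar x$. This variance is a continuous function of the state, and $\eta^T\zeta=\eta^TP^+\zeta$. Hence (B) applies, and $\mathbb P(x_n\to\bar x)=0$.

The last assertion follows from Lemma~\ref{finite} and Theorem~\ref{stab}.
\end{proof}

We close with two special cases, using the functions $g_i$ of \S\ref{sec3}.

Suppose that $\beta_i\delta\le4$ for all $i$. Each $g_i$ is then strictly decreasing, so the equation $S=\sum_ig_i^{-1}(S)$ has exactly one solution. By Theorem~\ref{main}, the unique rest point attracts every trajectory and is the almost sure limit of \eqref{disc}. Unlike the condition for global convergence in \cite{cms}, this one does not deteriorate with $N$. The constant $4$ cannot be increased. Indeed, for identical routes and $\beta_i\delta\equiv k>4$, the rest point $p_i\equiv\half$ has $\nu_i=k/4>1$ and is unstable by Theorem~\ref{stab}.

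Suppose next that the drivers are identical, with any common value of $\beta$. At a rest point all the $p_i$ solve the same equation $g(p_i)=S$, which has at most two solutions with $g'\le0$. If $H$ is positive semidefinite then $\nu_i\nu_j\le1$ for $i\ne j$, so at most one driver has $g'(p_i)=1-1/\nu_i>0$. At a rest point, drivers with the same $p_i$ have the same estimates. Hence, almost surely, all the drivers except possibly one end up in at most two clusters with common estimates. For two routes with affine travel times, this proves the convergence and the formation of clusters observed numerically in \cite[\S5]{dc}.

\section{Summary and open questions}

We have shown that payoff-based Logit learning converges in every $2\times2$ traffic game, from every initial condition, both in the mean field and almost surely. The same holds for any number of drivers on two affine routes under (H2) or (H3), and the stochastic process avoids the linearly unstable rest points.

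One family of affine two-route games is not covered: those with $N\ge3$, unequal positive slopes, and at least two different values of $\beta_i\delta$ above $4$. In such a game one driver might be only upper regular and another only lower regular, and we do not know whether convergence can then fail. Our argument also uses the fact that both expected travel times of a driver are affine functions of the single quantity $s_i$. It does not extend as it stands to general nonlinear travel times or to more routes.

\end{document}
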